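\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\good}{\mathcal{G}}
\begin{document}

\title{The Query Exponent of Active De-anonymization\\ in Sparse, Weakly Correlated Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker holds a noisy, named scan of a friendship network. It tries to identify one pseudonymous user by adaptively requesting friend lists, which contain only pseudonyms. We study this problem for correlated Erd\H{o}s--R\'enyi graphs with $m$ users, mean degree $\lambda$ and edge correlation $\rho$, where $\lambda\to\infty$, $\lambda=m^{o(1)}$ and $\rho=\lambda^{-b+o(1)}$ for a fixed $0<b<1$. For a uniformly distributed victim and an attacker with unlimited computation, the number of queries needed for any fixed success probability in $(0,1)$ is $m^{\gamma(b)+o(1)}$, where $\gamma(b)=\min\{1,(1+4b)/(2+2b)\}$. Thus a polynomially small fraction of the network suffices when $b<1/2$. When $1/2\le b<1$, the victim is identifiable, but only with $m^{1-o(1)}$ queries. The converse is unconditional and allows every query to depend on the whole scan.
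\end{abstract}

\section{Introduction}
Online services often protect their users by replacing names with pseudonyms and limiting how much data a visitor can request. Pseudonyms alone are weak protection, since a user's connections form a fingerprint that can be compared with public data \cite{NS}. The privacy risk therefore depends on how many requests it takes to read enough of that fingerprint.

Wondracek et al.\ \cite{W} demonstrated an attack that queries the group memberships of a victim. Shirani, Garg and Erkip \cite{SGE17,SGE18} gave it a stochastic formulation, in which the attacker owns a noisy scan of a random network and pays for each query. Their information threshold strategy uses about $H(J)/I(U;Y)$ queries, where $J$ is the victim's identity and $I(U;Y)$ is the information in one response. Later work treats other network models \cite{SSE,SSA}. In all of these attacks the groups have public names, so each response can be compared with a known column of the scan. If the connections are pseudonymous too, that comparison is unavailable.

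When all the data are given, the fully pseudonymous problem is graph matching. Its standard model is a pair of correlated Erd\H{o}s--R\'enyi graphs \cite{PG} with $m$ vertices, mean degree $\lambda$ and correlation $\rho$. In the sparse case, recovery is governed by $\lambda\rho$, and almost all vertices can be matched when $\lambda\rho\to\infty$ \cite{CKMP,DD}. If $\rho^2$ exceeds Otter's constant $0.338\ldots$ and the degree is large enough, local neighborhoods already identify a vertex \cite{GMS,CWY}. Below that constant, tree neighborhoods carry only bounded information \cite{GMS}, and there is low-degree evidence of computational hardness \cite{DDL}. Correlation detection from sampled subgraphs is studied in \cite{HY}. None of these results determines how much of a weakly correlated network an adaptive attacker must see in order to name one user.

We determine the exponent of this quantity. Suppose that $\lambda\to\infty$, $\lambda=m^{o(1)}$ and $\rho=\lambda^{-b+o(1)}$ with $0<b<1$, and that the victim is uniform. If computation is free, the optimal number of queries is $m^{\gamma(b)+o(1)}$, where
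\begin{align}
\gamma(b)=\min\Big\{1,\frac{1+4b}{2+2b}\Big\}. \label{eq:gamma}
\end{align}
On the logarithmic scale, $\lambda\rho$ decides whether the victim can be identified, while $\lambda\rho^2$ decides whether a polynomially small part of the network is enough. Below the exponent $\gamma(b)$, friend lists improve on blind guessing by only $o(1)$.

The attack uses neighborhoods of random landmarks as groups. It tries every assignment of names to the landmarks and tests each one on a second sample. Large neighborhoods and enumeration of seeds were used for graph matching by Mossel and Xu \cite{MX}. Testing all labelings of one sample on another goes back to \cite{GGR}.

The converse is the main difficulty. The usual lower bound for neighbor queries shows that the explored graph is a forest \cite{GR}; see also \cite{WX}, where a threshold of the form $\lambda\rho^2=1$ arises in a different model. That argument stops at $\sqrt m$ queries. Since $\gamma(b)>1/2$, our attacker sees polynomially many cycles, and it can search for cycle structures that occur in its scan. We bound its ability to find each structure, strongly enough to sum over all of them.

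Section II defines the problem. Section III presents the attack, and Section IV gives the converse and the resulting exponent. Section V concludes. The main proofs are in the Appendix.

\section{Problem Formulation}
We write $[m]=\{1,\dots,m\}$ and use natural logarithms. A graph is identified with its edge set or its edge indicators, and $|H|$ is its number of edges. A \emph{pair} is a two-element set of vertices. Paths do not repeat vertices.

\begin{Definition}
Let $p=\lambda/m$. An $(m,\lambda,\rho)$-correlated pair $(A,B)$ consists of two graphs on the user set $[m]$ such that the vectors $(A_e,B_e)$ are independent over pairs $e$, with Bernoulli$(p)$ marginals and correlation coefficient $\rho>0$.
\end{Definition}

Here $B$ is the true network and $A$ is the scan. Note that $P(A_e=B_e=1)=p^2+\rho p(1-p)\ge\rho p$.

\begin{Definition}
The victim's identity $J$ has a known distribution $P_J$ on $[m]$. The map $\pi$ from pseudonyms to users is a uniform permutation of $[m]$ subject to $\pi(1)=J$, and $(J,\pi)$ is independent of $(A,B)$. The pseudonymous network $G$ is given by $G_{uv}=B_{\pi(u)\pi(v)}$.
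\end{Definition}

\begin{Definition}
A friend list (FL) query names any pseudonym and returns all its neighbors in $G$. A user identity (UID) query names a user $j$ and returns whether $J=j$. An attack strategy chooses each query from $A$, the earlier responses and private randomness. It succeeds when a UID query is answered positively.
\end{Definition}

UID queries are as in \cite{SGE18}, and FL queries take the place of group membership queries. There is no limit on computation.

\begin{Definition}
For $s\in(0,1)$, $Q^*(s)$ is the least $q$ such that some strategy making at most $q$ queries in total succeeds with probability at least $s$.
\end{Definition}

We use a budget rather than an expectation because rare victims, such as isolated ones, can dominate the expected cost. Throughout, $m\to\infty$, $b$ is fixed, and
\begin{align}
\lambda\to\infty,\qquad \lambda=m^{o(1)},\qquad \frac{\log(1/\rho)}{\log\lambda}\to b. \label{eq:regime}
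\end{align}

\section{The Landmark Strategy}
We first motivate the parameters informally. Regard the users at distance $\ell$ from a landmark as a group. It contains a fraction $\lambda^\ell/m$ of the network, and a given connecting path survives in the scan with probability about $\rho^\ell$. Hence about $m/(\lambda\rho)^\ell$ landmarks give each user a few surviving memberships. Membership can be checked by exploring to depth $\ell/2$ from both ends, so the landmarks cost about $m(\lambda\rho^2)^{-\ell/2}$ queries. Surviving memberships outnumber accidental agreements as long as $\rho^\ell>\lambda^\ell/m$. When $b<1/2$, the largest such $\ell$ gives \eqref{eq:gamma}.

Fix $\delta\in(0,1/4)$. Let $\ell$ be the largest even integer with $(\lambda/\rho)^\ell\le m^{1-\delta}$, and set
\[
k=\lceil 4/\delta\rceil+2,\qquad a=\Big\lfloor\frac{\lambda\rho}{16k}\Big\rfloor,\qquad K=\lceil ma^{-\ell}\log m\rceil,\qquad M=\lceil Km^{3\delta}\rceil .
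\]

\begin{Definition}
A spider with center $v$ and feet $(z_1,\dots,z_k)$ consists of $k$ paths of length $\ell$, disjoint apart from $v$, of which the $i$th joins $v$ to $z_i$.
\end{Definition}

The attacker first renames the users of $A$ uniformly at random, and undoes this in its final answer. It draws independent uniform pseudonyms $x_1,\dots,x_K$ (the landmarks) and $v_1,w_1,\dots,v_M,w_M$ (the sample). It makes an FL query at every vertex within distance $\ell/2$ of a landmark, a sample vertex or the victim, without repeating queries.

Each $y\in[m]^K$ is a guess for the names of the landmarks. Under $y$, user $j$ \emph{matches} pseudonym $v$ if, for some indices $i_1,\dots,i_k$,
\begin{itemize}
\item $G$ has a spider with center $v$ and feet $(x_{i_1},\dots,x_{i_k})$, and
\item $A$ has a spider with center $j$ and feet $(y_{i_1},\dots,y_{i_k})$.
\end{itemize}
Let $\sigma_y(v)$ be the matching user if there is exactly one, and $\bot$ otherwise. For a map $\sigma:[m]\to[m]\cup\{\bot\}$, define
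\[
S(\sigma)=\frac1m\sum_{v,w}G_{vw}A_{\sigma(v)\sigma(w)},\qquad
T(\sigma)=\frac1{m^2}\sum_{v,w}A_{\sigma(v)\sigma(w)} .
\]
The sums are over ordered pairs. Diagonal entries and entries involving $\bot$ are zero. The attacker estimates these quantities by
\[
\widehat S(\sigma)=\frac1M\sum_{i}\sum_wG_{v_iw}A_{\sigma(v_i)\sigma(w)},\qquad
\widehat T(\sigma)=\frac1M\sum_iA_{\sigma(v_i)\sigma(w_i)} .
\]
The responses contain every path of length $\ell$ from a landmark to the victim, to a sample vertex, or to a neighbor of a sample vertex. So they determine $\widehat S(\sigma_y)$, $\widehat T(\sigma_y)$ and $\sigma_y(1)$ for every $y$. The attacker takes the lexicographically first $\widehat y$ that maximizes $\widehat S(\sigma_y)$ subject to $\widehat T(\sigma_y)\le2m^{-\delta}$. It then makes the UID query $\sigma_{\widehat y}(1)$, and gives up if this is not a user.

\begin{Theorem}\label{th:ach}
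Assume \eqref{eq:regime} with $0\le b<1$, and let $P_J$ be arbitrary. With probability $1-o(1)$, the landmark strategy succeeds using at most $m^{\gamma(b)+4\delta}$ FL queries and one UID query.
\end{Theorem}
\begin{proof}
See Appendix A.
\end{proof}

\begin{Remark}
The search over $y$ takes superpolynomial time. Theorem \ref{th:ach} concerns queries only.
\end{Remark}

\section{Converse Theorems}
The converse rests on a statement about finding subgraphs in a single random graph. Related questions for adjacency queries are studied in \cite{CFGH}.

\begin{Definition}
A $q$-crawl is a deterministic adaptive rule that makes at most $q$ FL queries to an Erd\H{o}s--R\'enyi graph $G$ on $[m]$ with edge probability $p$. A pair is revealed if one of its endpoints is queried. The weight of a set $Z$ of pairs is $w(Z)=\prod_{e\in Z}|G_e-p|$. A core is a nonempty graph with minimum degree at least two. For a core $F$, let $X_F$ be the total weight of the sets of revealed pairs that are isomorphic to $F$.
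\end{Definition}

\begin{Lemma}\label{lem:main}
Let $\lambda\to\infty$ and $\lambda=m^{o(1)}$. Fix $\zeta\in(1/2,1)$ and $\eta\in(0,1)$, and put $q=\lfloor m^{\zeta(1-\eta)}\rfloor$ and $N=5q\lambda\log^2m$. Each $q$-crawl has an event $\good$, determined by its responses, such that $P(\good)\to1$ uniformly over crawls and the following holds. If $x_F$ is the maximum of $\E[X_F\one_\good]$ over $q$-crawls, then, uniformly in $n\le N$,
\[
\sum_{F:\,|F|=n}x_F^{\zeta}\le m^{-\eta\zeta+o(1)}\big(C\lambda^{\zeta-1/2}\big)^n .
\]
The sum is over isomorphism classes of cores, and $C$ depends only on $\zeta$ and $\eta$.
\end{Lemma}

The proof is in Appendix C. The maximum is taken separately for each $F$. This is what allows the attacker's queries to depend on the scan in the next theorem. Let $\beta(u)$ be the total probability of the $u$ most likely users under $P_J$.

\begin{Theorem}\label{th:con}
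Assume \eqref{eq:regime} with $b>0$, and fix $\epsilon>0$. Every strategy with at most $m^{\gamma(b)-\epsilon}$ FL queries and at most $u$ UID queries succeeds with probability at most $\beta(u)+o(1)$. The $o(1)$ term is uniform in $P_J$, $u$ and the strategy.
\end{Theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{Theorem}\label{th:exp}
Assume \eqref{eq:regime} with $0<b<1$. Let $J$ be uniform on a set of $m^{h+o(1)}$ users, where $0<h\le1$. For every fixed $s\in(0,1)$,
\[
Q^*(s)=m^{\min\{h,\gamma(b)\}+o(1)} .
\]
\end{Theorem}
\begin{proof}
For the upper bound, either query every possible identity or apply Theorem \ref{th:ach} with arbitrarily small $\delta$. If $q\le m^{\min\{h,\gamma(b)\}-\epsilon}$, then $\beta(q)\to0$, so Theorem \ref{th:con} gives the lower bound.
\end{proof}

\begin{Remark}
In \eqref{eq:regime}, $\lambda$ may grow arbitrarily slowly. A diagonal argument therefore gives a version for constant degree. Fix $b,s\in(0,1)$ and $\epsilon>0$, and let $J$ be uniform on $[m]$. For every sufficiently large constant $\lambda$ and $\rho=\lambda^{-b}$, the ratio $\log Q^*(s)/\log m$ is within $\epsilon$ of $\gamma(b)$ for all large $m$.
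\end{Remark}

\section{Conclusion}
We found the query exponent of active de-anonymization for correlated Erd\H{o}s--R\'enyi networks in the regime \eqref{eq:regime} with $0<b<1$. For a uniform victim, it rises from $1/2$ to $1$ as $b$ goes from $0$ to $1/2$, and then stays at $1$. Our converse does not cover $b=0$, where local tests can succeed. We also leave open the exact location of the transition near $\lambda\rho^2=1$ at fixed degree, and the query cost for polynomial-time attackers.

\appendix
\subsection{Proof of Theorem \ref{th:ach}}
After the random renaming, $\pi$ is uniform and independent of $(A,B)$. The users behind the landmarks and the sample are uniform and independent of $\pi$. Hence $\sigma_{\widehat y}\circ\pi^{-1}$ is independent of $J$, which is now uniform. It suffices to take $\pi$ to be the identity and show that $\sigma_{\widehat y}$ fixes $m-o(m)$ vertices with high probability.

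Since $\lambda\to\infty$, we have $C^\ell=m^{o(1)}$ for every constant $C$. Thus
\begin{align}
\lambda^\ell=m^{\frac{1-\delta}{1+b}+o(1)},\qquad K=m^{1+o(1)}(\lambda\rho)^{-\ell},\qquad a\to\infty. \label{eq:par}
\end{align}
We first consider the correct guess $y=x$.

\begin{Proposition}\label{pr:seed}
Fix $v$. Under $y=x$, user $v$ matches $v$ with probability $1-o(1)$. Some other user matches $v$ with probability at most $m^{-1+o(1)}$.
\end{Proposition}
\begin{proof}
Split $[m]\setminus\{v\}$ into $k$ classes of size at least $m/(2k)$. In each class, grow layers of sizes $a,a^2,\dots,a^\ell$ from $v$ along edges of $A\cap B$. At least $m/(4k)$ vertices of the class are always unused. Given a layer of size $a^i$, each unused vertex is adjacent to it independently with probability at least $a^i\rho p/2$. The expected number of adjacent unused vertices is therefore at least $2a^{i+1}$. By the Chernoff bound, the next layer can be chosen except with probability $\exp(-a^{i+1}/4)$. The last layer contains no landmark with probability at most $\exp(-Ka^\ell/m)\le1/m$. The failure probabilities sum to $o(1)$, and otherwise $A\cap B$ has a spider from $v$ to $k$ landmarks.

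Now suppose that $j\ne v$ matches $v$. Then $A\cup B$, which has edge probability at most $2p$, contains a spider $\Sigma$ from $v$ to landmarks and a spider from $j$ with the same feet. At most two edges of $\Sigma$ contain $j$. So at least $k-2$ paths of the second spider begin with an edge outside $\Sigma$. Cut each at its first vertex after $j$ that lies in $\Sigma$. The resulting paths share no edges with $\Sigma$ or with each other. The expected number of such configurations is at most
\[
\Big(\frac{K(2\lambda)^\ell}{m}\Big)^{k}\, m\,\Big(\frac{(k\ell+1)\ell(2\lambda)^\ell}{m}\Big)^{k-2}
\le m^{1+o(1)}\rho^{-2\ell}\Big(\frac{(\lambda/\rho)^\ell}{m}\Big)^{k-2}\le m^{3-\delta(k-2)+o(1)} .
\]
Since $\delta(k-2)\ge4$, the claim follows.
\end{proof}

The next proposition shows that misidentified vertices contribute little to $S$.

\begin{Proposition}\label{pr:rigid}
With high probability, every map $\sigma$ with $T(\sigma)\le3m^{-\delta}$ has the following property. Only $O(m/\delta)$ edges of $B$ have an endpoint not fixed by $\sigma$ and are mapped to edges of $A$.
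\end{Proposition}
\begin{proof}
For fixed $\sigma$ and $W\subseteq[m]$, let $\mathcal P$ be the set of pairs $e\subseteq W$ with $\sigma(e)\not\subseteq W$ and $\sigma(e)\in A$. This set is independent of the restriction of $B$ to $W$. For $t=\lceil4m/\delta\rceil$ and large $m$,
\[
P\big(|\mathcal P|\le3m^{2-\delta},\ |\mathcal P\cap B|\ge t\big)\le(9m^{2-\delta}p/t)^t\le m^{-2m}.
\]
There are $(2m+2)^m$ choices of $(\sigma,W)$, so with high probability none of these events occurs.

Now let $T(\sigma)\le3m^{-\delta}$, so that $|\mathcal P|\le3m^{2-\delta}$ for every $W$. Write each edge counted in the statement as $vw$ with $\sigma(v)\neq v$. At most $m$ of them have $\sigma(v)=w$. For each of the others, a uniformly random $W$ contains $v,w$ and omits $\sigma(v)$ with probability $1/8$. In that case $vw\in\mathcal P\cap B$. So there are at most $m+8t$ such edges.
\end{proof}

Let $d\sim\lambda\rho$ be the expected degree in $A\cap B$. Each degree has variance at most $d$, and $d\to\infty$. So with high probability
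\begin{align}
\sum_v|\deg_{A\cap B}(v)-d|=o(md). \label{eq:deg}
\end{align}
By Proposition \ref{pr:seed} and Markov's inequality, with high probability $\sigma_x$ fixes $m-o(m)$ vertices and sends at most $\sqrt m$ vertices to wrong users. It follows that $S(\sigma_x)\ge(1-o(1))d$ and $T(\sigma_x)\le2m^{-1/2}+2|A|/m^2\le m^{-\delta}$ with high probability.

All degrees in $B$ are at most $m^\delta$ with high probability. Condition on such $(A,B)$ and on $x$. By Hoeffding's inequality, except with probability $4m^K\exp(-2Mm^{-2\delta})=o(1)$, every $y$ satisfies
\[
|\widehat S(\sigma_y)-S(\sigma_y)|\le1,\qquad|\widehat T(\sigma_y)-T(\sigma_y)|\le m^{-\delta}.
\]
Then $x$ is feasible, so $S(\sigma_{\widehat y})\ge(1-o(1))d$ and $T(\sigma_{\widehat y})\le3m^{-\delta}$. If $\sigma_{\widehat y}$ fixes $\alpha m$ vertices, Proposition \ref{pr:rigid} and \eqref{eq:deg} give $S(\sigma_{\widehat y})\le(\alpha+o(1))d$. Hence $\alpha=1-o(1)$.

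The expected number of FL queries is at most $2\lambda^{\ell/2}(K+2M+1)$. By \eqref{eq:par}, its exponent is
\[
1+3\delta-(1-\delta)\frac{1/2-b}{1+b}+o(1).
\]
For $b<1/2$ this is at most $\gamma(b)+3.5\delta+o(1)$, and Markov's inequality applies. For $b\ge1/2$, there are never more than $m$ FL queries. \qed

\subsection{Proof of Theorem \ref{th:con}}
Choose $\zeta$ with $\max\{1/2,\gamma(b)-\epsilon\}<\zeta<\gamma(b)$, and $\eta\in(0,1)$ with $\gamma(b)-\epsilon<\zeta(1-\eta)$. Let $q,N,\good$ be as in Lemma \ref{lem:main}. The inequality $\zeta<\gamma(b)$ implies $\zeta<1$ and $b(2-\zeta)>\zeta-1/2$. So there is an even integer $r\ge4$ such that
\begin{align}
g:=\frac{\zeta r}{r-1}<1,\qquad b(2-g)>\zeta-\frac12+\frac1r. \label{eq:g}
\end{align}
Below, $C$ denotes constants depending only on these parameters. Norms and inner products are taken under the Erd\H{o}s--R\'enyi law of $G$.

\emph{Step 1: splitting the likelihood ratio.}
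We start from the expansion in signed subgraph counts used in \cite{MWXY,DDL}. Let $\chi_e=(G_e-p)/\sqrt{p(1-p)}$ and $\chi_S=\prod_{e\in S}\chi_e$. A \emph{shape} $H$ is an orbit $O_H$ of edge sets under the permutations that fix vertex $1$. The functions $f_H=|O_H|^{-1/2}\sum_{S\in O_H}\chi_S$ are orthonormal. Let $f_H^j$ be the same function rooted at $j$ instead of $1$. Given $(A,J)$, the density of $G$ is
\[
\Lambda=\E_\pi\prod_e\big(1+\rho\chi_{\pi(e)}(A)\chi_e(G)\big)=\sum_Hc_Hf_H,\qquad c_H=\rho^{|H|}f_H^J(A).
\]

Fix $(A,J)$ and the attacker's randomness, and run the strategy as if all UID responses were negative. This defines a $q$-crawl and a list $\mathcal L$ of at most $u$ users. The attack fails if $J\notin\mathcal L$. Let $\phi$ be the indicator of $\good\cap\{J\notin\mathcal L\}$. Since $\Lambda\ge0$, the conditional success probability is at most $1-\langle\Lambda,\phi\rangle$.

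Let $W_H$ be the supremum of $|\langle f_H,\psi\rangle|$ over all $q$-crawls and all functions $0\le\psi\le\one_\good$ of the responses. It does not depend on $(A,J)$. Call $H$ \emph{large} if it contains a cycle and $|c_H|>W_H$. Let $\Lambda_0$ be the sum of the terms that are not large. It has mean one, so
\[
1-\langle\Lambda,\phi\rangle\le\langle\Lambda_0,1-\phi\rangle+\sum_{H\text{ large}}|c_H|W_H
\le\langle1,1-\phi\rangle+\|\Lambda_0-1\|_2+\sum_{H\text{ large}}|c_H|W_H .
\]
Now average over $(A,J)$ and the randomness. In the first term $G$ is independent of $(A,J)$, so its average is at most $\beta(u)+o(1)$. There are at most $C^n$ forest shapes with $n$ edges, and $\rho\to0$. So forests contribute $o(1)$ to $\E\|\Lambda_0-1\|_2^2$. For shapes with cycles we use
\[
\min\{c_H^2,|c_H|W_H\}\le|c_H|^{2-g}W_H^g,\qquad \E|f_H|^{2-g}\le\|f_H\|_1^g,
\]
where the second bound is H\"older's inequality with $\|f_H\|_2=1$. The success probability is therefore at most $\beta(u)+o(1)+\sqrt\Xi+\Xi$, where
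\[
\Xi=\sum_{H\text{ with a cycle}}\rho^{(2-g)|H|}\big(\|f_H\|_1W_H\big)^g .
\]
It remains to show that $\Xi\to0$.

\emph{Step 2: removing trees.}
Inequality \eqref{eq:hyper} below is a form of the global hypercontractive inequality of \cite{KLLM}. We include a proof.

\begin{Proposition}\label{pr:orbit}
Let $p\le1/2$, and let $O$ be an orbit of $d$-element sets of pairs under a group of permutations. Then $\Psi=\sum_{S\in O}\chi_S$ satisfies $\|\Psi\|_1\|\Psi\|_r\le(4r)^d|O|$.
\end{Proposition}
\begin{proof}
For $f=\sum_S\hat f_S\chi_S$, put $\partial_Kf=\sum_{S\supseteq K}\hat f_S\chi_{S\setminus K}$ and $\mathsf Tf=\sum_Sr^{-|S|}\hat f_S\chi_S$. We claim that for $f$ with values in any Euclidean space,
\begin{align}
\E|\mathsf Tf|^r\le\sum_Kp^{(1-r/2)|K|}\|\partial_Kf\|_2^r. \label{eq:hyper}
\end{align}
For vectors $v,v'$, expand $|v+\chi_ev'/r|^r$ as a polynomial in $\chi_e$. The linear term has mean zero. For $i\ge2$ we have $\E|\chi_e|^i\le p^{1-i/2}$, so the term of degree $i$ has mean at most
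\[
\frac1{i!}|v|^{r-i}|v'|^ip^{1-i/2}\le\frac1{i!}\big(|v|^{r-2}|v'|^2+p^{1-r/2}|v'|^r\big).
\]
Summing gives $\E|v+\chi_ev'/r|^r\le(|v|^2+|v'|^2)^{r/2}+p^{1-r/2}|v'|^r$. Write $f=f_0+\chi_ef_1$ and take $v=\mathsf Tf_0$, $v'=\mathsf Tf_1$. Induction on the number of variables, applied to $(f_0,f_1)$ and to $f_1$, proves \eqref{eq:hyper}.

Let $D_K=\|\partial_K\Psi\|_2^2$, the number of members of $O$ containing $K$. Let $R=\max_KD_Kp^{-|K|}\ge|O|$. Since $\sum_KD_K=2^d|O|$, \eqref{eq:hyper} gives $\|\Psi\|_r\le(2r)^d\sqrt R$.

Take $K$ attaining $R$, with orbit $O'$. Every member of $O$ contains the same number $t$ of members of $O'$, and $t|O|=D_K|O'|$. We have $\Psi=t^{-1}\sum_{K'\in O'}\chi_{K'}\partial_{K'}\Psi$, and the two factors in each term are independent. Hence
\[
\|\Psi\|_1\le t^{-1}|O'|(2\sqrt p)^{|K|}\sqrt{D_K}\le2^d|O|/\sqrt R. \qedhere
\]
\end{proof}

Let $H$ contain a cycle. Let $F$ be its $2$-core, that is, its largest subgraph of minimum degree at least two. Suppose $F$ has $n$ edges and $v\le n$ vertices. Let $\mathcal Z$ be the set of $2$-cores of members of $O_H$, so $|\mathcal Z|\le m^v$. Grouping terms by their $2$-core gives
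\[
f_H=|O_H|^{-1/2}\sum_{Z\in\mathcal Z}\chi_Z\Psi_Z .
\]
Here $\Psi_Z$ involves no pair of $Z$. It is a sum over one orbit, of size $|O_H|/|\mathcal Z|$, of the permutations that fix $1$ and preserve $Z$. All $\Psi_Z$ have the law of a common $\Psi$. Therefore
\begin{align}
\|f_H\|_1\le|O_H|^{-1/2}|\mathcal Z|(2\sqrt p)^n\|\Psi\|_1\le\big(m^v(4p)^n\big)^{1/2}. \label{eq:l1}
\end{align}
Given the responses, $\chi_Z\Psi_Z$ has mean zero unless all of $Z$ is revealed. Also $|\chi_Z|\le(2/p)^{n/2}w(Z)$ and $\sum_Z\E w(Z)\le(2\lambda)^n$. H\"older's inequality gives
\begin{align*}
|\langle f_H,\psi\rangle|&\le|O_H|^{-1/2}(2/p)^{n/2}\sum_Z\E\big[w(Z)\one_{\{Z\text{ revealed}\}}\one_\good|\Psi_Z|\big]\\
&\le|O_H|^{-1/2}(2/p)^{n/2}\,x_F^{1-1/r}(2\lambda)^{n/r}\|\Psi\|_r .
\end{align*}
Multiplying by the first bound in \eqref{eq:l1} and applying Proposition \ref{pr:orbit}, we obtain
\begin{align}
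\big(\|f_H\|_1W_H\big)^g\le C^{|H|}\lambda^{n/r}x_F^{\zeta}. \label{eq:prod}
\end{align}

\emph{Step 3: summation.}
At most $C^j$ shapes with $j$ edges have a given $2$-core, since it remains only to choose the attached trees, the tree components and the root. By \eqref{eq:prod} and Lemma \ref{lem:main}, the shapes with $|H|\le N$ contribute to $\Xi$ at most
\[
m^{-\eta\zeta+o(1)}\sum_{j\ge1}\big(C\rho^{2-g}\lambda^{\zeta-1/2+1/r}\big)^j .
\]
This is $o(1)$ by \eqref{eq:regime} and \eqref{eq:g}.

Now let $|H|>N$. We have $W_H=0$ unless $H$ has a vertex cover of size at most $q$, so assume it does. Put $t=n-v\ge0$. The vertices of $F$ outside the cover are independent and have degree at least two. Thus $v\le q+n/2$, that is, $n\le2t+2q$. By \eqref{eq:l1},
\[
\|f_H\|_1W_H\le\|f_H\|_1^2\le4^n\lambda^{2t+2q}m^{-t}.
\]
The core $F$ has at most $q$ components. So it consists of a spanning forest with a marked cover, and $i\le t+q$ further edges chosen among at most $nq$ pairs. Since $\binom{nq}{i}\le3^nq^i$, there are at most $C^nq^{t+q}$ such cores. For large $m$ we have $q\lambda^2\le m^g/2$. These shapes therefore contribute at most
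\[
\sum_{j>N}(C\rho)^j\sum_{t\ge0}(q\lambda^2)^{t+q}m^{-gt}\le2m^q\sum_{j>N}(C\rho)^j=o(1).
\]
Hence $\Xi\to0$. \qed

\subsection{Proof of Lemma \ref{lem:main}}
Put $\theta=1/(2\zeta)\in(1/2,1)$ and $Y=\lambda^{1-\theta}$. We write $C$ for constants and $L$ for factors $m^{o(1)}$. Both may change from line to line, and neither depends on the crawl or on the object being counted. By the choice of $q$,
\begin{align}
pN^{2\theta}\le Lm^{-\eta}. \label{eq:small}
\end{align}

Let each query reveal its new pairs one at a time. The next pair is then determined by the past, and it is an edge with probability $p$. Let $\Gamma$ be the graph of revealed edges, each directed away from the endpoint whose query revealed it. The edges of a directed path are revealed in their order along the path. Call a vertex a \emph{collision} if its in-degree is at least two. Let $R_s(z)$ be the set of ends of directed paths of length $s$ from $z$.

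\emph{Step 1: the event $\good$.}
Let $\kappa=\lceil8/\eta\rceil$. Define $\good$ by the following conditions, for all $z$ and all $s\ge1$:
\begin{enumerate}
\item[(a)] $|R_s(z)|\le2(2\lambda)^s\log^2m$;
\item[(b)] the in-degree of $z$ is at most $\kappa$;
\item[(c)] $R_s(z)$ contains at most $\kappa(2\lambda)^{2(1-\theta)s}$ collisions.
\end{enumerate}

If the $i$th breadth-first layer around $z$ in $G$ has at most $(2\lambda)^i\log^2m$ vertices, then the next has at most $(2\lambda)^{i+1}\log^2m$, except with probability $\exp(-\log^2m/3)$. A union bound gives (a) with high probability. Under (a), the set $V$ of vertices that are queried or incident to $\Gamma$ has size at most $N$. Condition (b) fails with probability at most $m(qp)^\kappa=o(1)$.

For (c), fix $z$ and $s$. Call a pair $uv$, about to be revealed by the query at $u$, a \emph{trial} if at that moment either
\begin{itemize}
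\item $v\in R_s(z)$, or
\item $u\in R_{s-1}(z)$ and $v$ already has an incoming edge.
\end{itemize}
A collision in $R_s(z)$ has an edge that first placed it in $R_s(z)$, and another incoming edge. The later of these two is a trial. Under (a), the number of trials is at most $t=2N\min\{N,2(2\lambda)^s\log^2m\}$. Bounding the minimum by a geometric mean with weights $2\theta-1$ and $2-2\theta$ gives
\[
pt\le Lm^{-\eta}(2\lambda)^{2(1-\theta)s}.
\]
Let $j=\lceil\kappa(2\lambda)^{2(1-\theta)s}\rceil$. The first $t$ trials contain $j$ edges with probability at most $(3pt/j)^j\le m^{-4}$. A union bound over $z$ and $s\le m$ shows that $P(\good)\to1$.

\emph{Step 2: counting paths.}
The \emph{word} of a path of revealed pairs has a letter $+$ for an edge traversed forward, $-$ for an edge traversed backward, and $0$ for a non-edge. A word without $0$ has a unique form $(-)^i\mu(+)^j$, where $i,j\ge0$ and $\mu$ is a possibly empty concatenation of blocks $(+)^s(-)^t$ with $s,t\ge1$. Let $\mu_+$ and $\mu_-$ count the two letters in $\mu$.

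Call the word \emph{descending} if $i=0$ and $\mu_+\ge\mu_-$. The \emph{anchor} of the path is the vertex after $(-)^i$ if $\mu_+\ge\mu_-$, and the vertex after $(-)^i\mu$ otherwise. In both cases, the part after the anchor is descending. Deleting the non-edges of a general path splits it into \emph{runs}, some of which may be single vertices. Its anchor is that of its first run.

For a large constant $C_0$, let $\nu_\tau(x)$ be the sum of $(C_0Y)^{-\text{length}}$ over descending paths from $x$ that are revealed by time $\tau$. The trivial path is included, so $\nu_\tau\ge1$. This function is nondecreasing in $\tau$. Let $\nu$ be its final value. In this step, norms are $\ell^u$ norms on $\mathbb R^m$ and their operator norms.

\begin{Proposition}\label{pr:paths}
On $\good$, we have $\|\nu-1\|_{1/\theta}\le LN^\theta$. Moreover, for every word of length $s$, the total weight of the paths with that word is at most
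\begin{enumerate}
\item[(i)] $L(CY)^s$, if both ends are prescribed;
\item[(ii)] $L(CY)^sN^{2\theta}$, if the first vertex is any queried vertex;
\item[(iii)] $L(CY)^sa$, if the first vertex is prescribed and we count only paths that are fully revealed at some time $\tau$ with $\nu_\tau(\text{anchor})\le a$.
\end{enumerate}
\end{Proposition}
\begin{proof}
First consider words without $0$. Weights are at most one, so it suffices to count paths. The case of length zero is immediate. Let $D$ be the directed adjacency matrix of $\Gamma$, and let $\Pi$ be the coordinate projection onto collisions. A path can change from $+$ to $-$ only at a collision. So the path counts for $\mu$ are bounded entrywise by the product $T_\mu$ of the matrices $D^s\Pi(D^\top)^t$ over its blocks.

By (b), $D^s$ has column sums, and hence entries, at most $\kappa^s$. By (c), $D^s\Pi$ then has row sums at most $(CY^2)^s$. Riesz--Thorin interpolation gives
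\[
\|T_\mu\|_{u\to u}\le C^{|\mu|}Y^{2\mu_+(1-1/u)+2\mu_-/u},\qquad1\le u\le\infty.
\]
(For $u=2$, this use of an orientation is familiar from \cite{H}.) The right side is at most $(CY)^{|\mu|}$ in each of three cases:
\begin{align}
u=2;\qquad u=\infty\text{ and }\mu_+\le\mu_-;\qquad u=1/\theta\text{ and }\mu_+\ge\mu_-. \label{eq:cases}
\end{align}
By (a) and (b), $\|D^j\one_V\|_\infty\le L(C\lambda)^j$ and $\|D^j\one_V\|_1\le\kappa^jN$. Hence
\begin{align}
\|D^j\one_V\|_2\le\|D^j\one_V\|_{1/\theta}\le L(CY)^jN^\theta. \label{eq:down}
\end{align}

The third case of \eqref{eq:cases} and \eqref{eq:down} bound $\|T_\mu D^j\one_V\|_{1/\theta}$ for every descending word. There are at most $2^s$ words of length $s$, so summing proves the bound on $\nu-1$ when $C_0$ is large.

Let $\mathbf e_z$ be a coordinate vector. The counts in (i) and (ii) are at most $\langle D^i\mathbf e_z,T_\mu D^j\mathbf e_{z'}\rangle$ and $\langle D^i\one_V,T_\mu D^j\one_V\rangle$, respectively. Both claims follow from the case $u=2$, using $\|D^i\mathbf e_z\|_2\le\kappa^i$ and \eqref{eq:down}. For a nonempty word without $0$, this proves (ii) even with both ends unrestricted.

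For (iii), consider the part before the anchor, of length $s'$. It has at most $(CY)^{s'}$ choices, by (b) and the second case of \eqref{eq:cases}. For each anchor $x$, all the counted continuations are present at the last time $\tau$ with $\nu_\tau(x)\le a$. They are descending, so there are at most $(C_0Y)^{s-s'}a$ of them.

Now allow non-edges, each of weight $p$. Specify which runs are single unqueried vertices, in at most $2^{s+1}$ ways. No two such runs are consecutive, since the pair between them is revealed. Summing over such a run, together with the preceding non-edge, gives a factor at most $mp=\lambda$. For any other run, of length $s'$, the corresponding factor is at most
\[
pL(CY)^{s'}N^{2\theta}\le(CY)^{s'}/\lambda
\]
for large $m$, by \eqref{eq:small}. So any sequence of consecutive runs after the first contributes at most $\lambda(CY)^{\text{length}}$. This proves (ii) and (iii). For (i), apply the same bound to the inner runs. The first and last runs each contribute at most $L(CY)^{\text{length}}N^\theta$, by (iii) with $a=\max\nu$. The remaining factor $p$ cancels $N^{2\theta}$.
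\end{proof}

\emph{Step 3: patterns.}
Take a fully revealed copy of a core with $n\le N$ edges. Add its pairs in the order they were revealed, and follow the $2$-core of the graph built so far. Outside its $2$-core this graph consists of trees. So each increase of the $2$-core is an \emph{ear} of one of three kinds:
\begin{itemize}
\item a path between two vertices of the previous $2$-core, where we allow the two ends to coincide;
\item a cycle disjoint from the previous $2$-core;
\item a \emph{lollipop}, which is such a cycle together with a stem joining it to the previous $2$-core.
\end{itemize}
The ears partition the copy. The vertices that an ear shares with the previous $2$-core are its \emph{attachments}. The pair whose addition creates the ear is its \emph{closing pair}. For a lollipop, it lies on the cycle.

Removing the closing pair from a path ear leaves two paths, which we read from their attachments. Their anchors are the anchors of the ear. Give each such anchor $x$ a \emph{level} $a_x$, the least power of two that is at least $\nu(x)$. There are at most $N$ distinct anchors. So on $\good$, Proposition \ref{pr:paths} gives
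\begin{align}
\sum_{\text{distinct anchors }x}a_x^{1/\theta}\le N_1 \label{eq:levels}
\end{align}
for a deterministic $N_1=LN$.

The \emph{pattern} of the copy is the isomorphism class of its graph together with the ears, their attachments and closing pairs, the status of every other pair (non-edge or directed edge), and the levels. We consider only patterns satisfying \eqref{eq:levels}. Let $X_P$ be the total weight of the copies with pattern $P$.

\emph{Step 4: the expected weight of one pattern.}
Suppose that $P$ has $k_1$ path ears and $k_2$ other ears. We claim that for every crawl,
\begin{align}
\E[X_P\one_\good]\le(CY)^n\,(LpN^{2\theta})^{k_2}\prod_{\text{path ears}}Lp\,a_xa_{x'}, \label{eq:pattern}
\end{align}
where $x,x'$ are the anchors of the ear. To prove this, we run a randomized procedure alongside the crawl that tries to embed $P$, making one attempt per ear.

An ear becomes active once the ears containing its attachments have been embedded. Just before a pair $e$ is revealed, list the \emph{candidates} for each active ear. These are the embeddings of the ear that
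\begin{itemize}
\item agree with the images of its attachments and send its closing pair to $e$;
\item send all its other pairs to revealed pairs of the right status;
\item for a path ear, send each anchor to a vertex whose current value of $\nu_\tau$ is at most its level.
\end{itemize}
The \emph{mass} of a candidate is the weight of its pairs other than $e$.

On $\good$, the total mass listed for ear $i$ during the whole crawl is at most a deterministic number $B_i$. Suppose the ear has $s$ pairs. For a path ear, Proposition \ref{pr:paths}(iii), applied to both sides, allows $B_i=L(CY)^sa_xa_{x'}$. A cycle without its closing pair is a path with a queried end, so (ii) allows $B_i=L(CY)^sN^{2\theta}$. The same bound holds for a lollipop, by applying (ii) to the cycle and then (i) to the stem.

Draw independent uniform variables $U_i\in[0,B_i]$. Assign the candidates for ear $i$ consecutive intervals of $[0,\infty)$ as they are listed, with lengths equal to their masses. When an interval contains $U_i$, attempt that candidate. Then reveal $e$, and embed the ear with probability $|G_e-p|$. Abort if the attempt fails, or if two ears attempt the same pair.

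Each attempt is chosen before its pair is revealed, so it succeeds with conditional probability at most $2p$. The procedure therefore embeds all ears with probability at most $(2p)^{k_1+k_2}$.

On the other hand, fix $G$ for which $\good$ holds, and fix an embedding onto a copy $Z$ with pattern $P$. Its closing pairs are distinct, and each ear closes after the ears containing its attachments. So each ear is listed as a candidate, provided that the earlier ears were embedded as in $Z$. Its interval lies in $[0,B_i]$ and is determined by $G$ and the embedding. The procedure thus outputs this embedding with probability $w(Z)/\prod_iB_i$. Different outputs are disjoint events, so $\E[X_P\one_\good]\le\prod_i2pB_i$. This is \eqref{eq:pattern}.

\emph{Step 5: summing over patterns.}
The right side of \eqref{eq:pattern} does not depend on the crawl. Since $\zeta<1$, the sum $\sum_Fx_F^\zeta$ is at most the sum of its $\zeta$th powers over all patterns with $n$ pairs. We now encode these patterns.

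Cut every path ear at its anchors. This leaves a \emph{link} attached at the two anchors, and at most two pendant paths, each attached at one end of the ear. Links, pendant paths, cycles and lollipops are called \emph{pieces}.

List the cycles first and number their vertices. Then scan the vertices in increasing order. At vertex $x$, list the pieces whose attachments are all numbered and whose highest attachment is $x$, with the links sorted by their other attachment. Give the next numbers to the new vertices of each piece as it is listed. By induction on the order of the ears, every piece is eventually listed.

The pattern is determined by three items:
\begin{enumerate}
\item The list of piece descriptions, the number of pieces listed at each vertex, and the set of anchors. A description gives the kind, the lengths, the statuses, the closing pair, and which ends of a link continue a pendant path. All this takes $O(n)$ bits, so there are at most $C^n$ choices.
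\item The levels. There are at most $2k_1$ anchors and $O(\log m)$ levels for each, so at most $L^{k_1}$ choices.
\item The multiset of the $k_1$ anchor pairs $\{x,x'\}$ of the links. The order of the links is fixed by the sorting rule.
\end{enumerate}

Fix the first two items. Put $\alpha_x=a_x^{1/\theta}$, so that $a_x^\zeta=\sqrt{\alpha_x}$. By \eqref{eq:levels} and the Cauchy--Schwarz inequality, $\sqrt{\alpha_x\alpha_{x'}}\le N_1$ and $(\sum_x\sqrt{\alpha_x})^2\le2k_1N_1$. Evaluating the generating function of multisets at $1/(2N_1)$ gives
\[
\sum_{\text{multisets}}\ \prod_{\text{links}}\sqrt{\alpha_x\alpha_{x'}}
\le(2N_1)^{k_1}\prod_{x\le x'}\Big(1-\frac{\sqrt{\alpha_x\alpha_{x'}}}{2N_1}\Big)^{-1}
\le(2N_1)^{k_1}\exp(2k_1).
\]
Every core has at least one ear, and $2\theta\zeta=1$. Therefore
\[
\sum_{|F|=n}x_F^\zeta\le(CY^\zeta)^n\sum_{k_1+k_2\ge1}(LNp^\zeta)^{k_1+k_2}.
\]
Finally, $Y^\zeta=\lambda^{\zeta-1/2}$, and $Np^\zeta\le Lm^{-\eta\zeta}$ by \eqref{eq:small}. This proves the lemma. \qed

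\end{document}
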